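\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\pl}{\mathrm{pl}}
\DeclareMathOperator*{\avg}{avg}

\title{Hide-and-Seek for Arbitrary Hidden Distributions,\\ and the Memory Threshold of Sparse Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many $k$-sparse estimation problems in $d$ dimensions can be solved from about $k$ samples, while the known efficient methods need $k^2$ samples or more. We prove that such gaps are unavoidable for algorithms that cannot store the data, whatever their running time and even if they make many passes. Our main theorem applies to an arbitrary distribution hidden on $k$ of the $d$ coordinates. It reduces lower bounds for multi-pass and interactive algorithms to a static question about the $k$ hidden coordinates, each compressed separately. We answer that question for every smooth Gaussian model with a hidden sparse direction. If the first $m-1$ moments carry no signal, then either the product of memory and passes is $\tilde\Omega(dk)$, or the sample size is $\tilde\Omega(k^m)$. One-pass algorithms attain both bounds up to logarithmic factors. The results cover sparse PCA, phase retrieval, single-index models, Gaussian mixtures and robust mean estimation. They hold when $k$ and the sample size are at most a small fixed power of $d$.
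\end{abstract}

\section{Introduction}

Sparsity makes estimation possible with far fewer samples than dimensions. In many problems, however, the only known way to get its full benefit is to keep all the data and search over the possible supports. Here are three examples, with sparsity $k\ll\sqrt d$ and logarithmic factors ignored.
\begin{itemize}
\item \emph{Sparse PCA.} Exhaustive search needs $k$ samples. Thresholding the variances of the coordinates \cite{JL09} needs $k^2$, and the planted clique conjecture is evidence that polynomial-time methods cannot do better \cite{BR13}.
\item \emph{Phase retrieval and single-index models.} The statistical cost is again $k$. Statistical query algorithms need $k^m$ samples, where $m$ is the order of the first informative moment \cite{FLWY18,DPLB24,CWLYW25}.
\item \emph{Mixtures and robust estimation.} Gaps of the same form appear in sparse clustering, and in estimating a sparse mean from contaminated data \cite{DKS17,BB19}.
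\end{itemize}
In each case the cheap method keeps one counter per coordinate, while the statistically optimal method stores about $dk$ numbers. Can anything be gained between these extremes, perhaps by reading the data several times?

Shamir \cite{Sha14} asked for a general account of what memory and communication constraints cost in statistical problems. His tool was the hide-and-seek problem, in which one biased coordinate is hidden among $d$ fair ones. We study the problem in which an arbitrary joint distribution is hidden on $k$ coordinates, and obtain the following results.
\begin{itemize}
\item We prove a general reduction (Theorem~\ref{thm:main}). Compress each hidden coordinate separately, across the whole sample, to $K$ bits of information. Suppose that each hidden coordinate still looks like noise to someone who sees the compressed versions of all the others. Then an algorithm with $p$ passes and $s$ bits of memory cannot detect the hidden distribution unless $ps$ is about $dK$ or more. No other structure is assumed of the distribution.
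\item We verify this condition for all smooth Gaussian models with a hidden sparse direction (Theorem~\ref{thm:index}). For any fixed such model, and polylogarithmically many passes, this determines the sample complexity at every memory size from $d$ upward, up to logarithmic factors. It stays at $k^m$ until the memory reaches $dk$, and then drops to $k$.
\item The same bounds hold for fully interactive distributed protocols with one sample per machine, with total communication in place of $ps$.
\end{itemize}
The main limitation is the range of parameters. We need $k$ and the sample size to be at most $d^c$, for a small absolute constant $c$ that we have not optimized.

\subsection*{Related Work}

The bounds of \cite{Sha14} were followed by tight results for sparse regression and sparse mean estimation \cite{SD15,BGMNW16}, where the critical memory is at most linear in $d$. Dagan and Shamir \cite{DS18} proved quadratic multi-pass bounds for detecting one correlated pair of Gaussian coordinates, when the correlation is polynomially small in $d$. This answered the questions of \cite{Sha14} about interaction and Gaussian data for $k=2$. It does not address how the sample size grows with $k$.

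Two recent papers are closest to ours. Garg, Hastings, Pabbaraju and Sharan \cite{GHPS26} give a multi-pass framework for planted structures. For sparse PCA with $N$ samples and a small constant spike, it yields $psN=\Omega(d^{0.99}/k)$, which concerns sublinear memory. Pensia, Gupta, Verchand, Sharan and Vedantam \cite{PGVSV} study one-pass algorithms for non-Gaussian component analysis. When the hidden direction is $k$-sparse, $2q-1$ moments are matched and a smoothing condition holds, they prove $s=\Omega(dk/N^{2/q})$. This bound falls to $d$ at $N=k^{q/2}$. Ours is $\tilde\Omega(dk)$ all the way up to $N\approx k^{2q}$, and allows many passes. Their regularity assumptions differ from ours, and they also treat dense directions. Dudeja and Hsu \cite{DH24} prove multi-pass bounds for tensor PCA and related dense problems.

Another line of work starts from Raz's theorem on parity learning \cite{Raz16}. It includes general extractor-based bounds \cite{GRT18} and multi-pass extensions \cite{LTWY23,Par27}. Our proof does not use these techniques.

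We do use several known ideas. Multiple passes are encoded by crossing sequences \cite{Hen65}. Approximate independence comes from an entropy argument, as in the pinning lemma \cite{Mon08,RT12} and Tao's proof of the regularity lemma \cite{Tao06}. Adding the hidden coordinates one at a time follows the cavity method \cite{ASS03}. The Gaussian calculation uses hypercontractivity \cite{AG76} and the Brascamp--Lieb inequality \cite{Bal89,Bar98}.

\section{Information-Constrained Protocols}\label{sec:protocols}

The data is an $N\times d$ matrix $X$. Its rows $\bx_1,\ldots,\bx_N$ are the samples, and its columns are $X_1,\ldots,X_d$. Logarithms and information are natural. The notation $\tilde O,\tilde\Omega$ hides powers of $\log d$, and $\avg_j$ is the average over $j\in[d]$.

\begin{definition}[Width-$w$ protocol]
A deterministic protocol of width $w$ consists of functions $U_0,\ldots,U_N$ of the data, each taking at most $2^w$ values, and sets of rows $\mathcal R_t(u,u')$, such that for all $u_0,\ldots,u_N$,
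\[
(U_0,\ldots,U_N)=(u_0,\ldots,u_N)\quad\Longleftrightarrow\quad \bx_t\in\mathcal R_t(u_{t-1},u_t)\ \text{ for all }t.
\]
It accepts or rejects as a function of $U_0$. A randomized protocol is a distribution over deterministic ones.
\end{definition}

One should think of $U_t$ as everything that ever passes between the first $t$ samples and the rest. There are two main examples.
\begin{itemize}
\item \emph{Multi-pass algorithms.} An algorithm reads the samples $p$ times in the same order, and keeps $s$ bits between samples. Its updates are arbitrary and may depend on time. Let $U_t$ list the $p$ states after sample $t$, together with the $p$ states at the ends of the passes. A proposed sequence $u_0,\ldots,u_N$ describes the true run exactly when the passes join up correctly and every update is correct. So the width is $2ps$.
\item \emph{Interactive distributed algorithms.} Each machine holds one sample. The machines broadcast messages over any number of rounds, and the output is determined by the transcript. Taking every $U_t$ to be the transcript, the width is the total communication.
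\end{itemize}
The \emph{advantage} of a protocol in a testing problem is the absolute difference between its acceptance probabilities under the two hypotheses.

\section{Basic Results}\label{sec:basic}

\begin{definition}[General hide-and-seek problem]
Let $\Xcal$ be a finite alphabet, and let $P_1,\ldots,P_N$ be distributions on $\Xcal^k$. Under $\Pr_0$, all entries of $X$ are independent and uniform. Under $\Pr_*$, a tuple $S$ of $k$ distinct coordinates is first drawn uniformly. The rows are then independent, with $\bx_{t,S}\sim P_t$ and all other entries independent and uniform. The goal is to distinguish $\Pr_*$ from $\Pr_0$.
\end{definition}

The distributions in \cite{Sha14} have $k=1$, with $P_t$ a biased coin. We let $P_t$ vary with $t$ so that we can condition on labels later.

Our hypothesis involves only the $k$ hidden columns, which we number $X_1,\ldots,X_k$ when no other columns are in view. Let $\un$ be the uniform distribution on $\Xcal^N$. A \emph{sketch of rate $K$} is a randomized map from $\Xcal^N$ to a finite set, whose input and output have mutual information at most $K$ when the input has law $\un$.

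\begin{definition}[Opacity]\label{def:opaque}
The hidden distribution is $(K,M,\delta)$-opaque if the following holds. Apply any $k$ sketches of rate $K$ independently to the hidden columns, and call the outputs $Y_1,\ldots,Y_k$. Then for every $i$,
\[
\sum_{x,y}\Big(\Pr(X_i=x,\,Y_{-i}=y)-M\,\un(x)\Pr(Y_{-i}=y)\Big)_+\le\delta .
\]
\end{definition}

Thus, outside an event of probability $\delta$, the other sketches make no value of a hidden column more than $M$ times as likely as it is under noise. The definition mentions neither an algorithm nor the unknown support.

\begin{theorem}\label{thm:main}
There is an absolute constant $c\in(0,1/20)$ such that the following holds for all large $d$. Let $k,N\le d^c$ and $|\Xcal|\le d$. If the hidden distribution is $(K,d^c,1/d)$-opaque with
\[
K=\frac{2w}{d}+2\log d,
\]
then every protocol of width $w$ has advantage at most $d^{-c}$.
\end{theorem}

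We apply this theorem to the following class. Let $\gamma=N(0,1)$, and let $\He_j$ be the $j$-th Hermite polynomial.

\begin{definition}[Sparse index model]
A sample is a pair $(\bx,z)$. The label $z$, which may be constant, has the same law under both hypotheses. Under the null hypothesis, $\bx\sim N(0,I_d)$ independently of $z$. Under the alternative, $\bv=k^{-1/2}\mathbf 1_S$ for a uniformly random $k$-set $S$ shared by all samples. Given $z$, the vector $\bx$ then has density $\psi_z(\langle\bv,\bx\rangle)$ with respect to $N(0,I_d)$.

Write $g=\langle\bv,\bx\rangle$ under the alternative. The model is \emph{$(B,\theta)$-regular} if each $\log\psi_z$ is locally Lipschitz and, for some function $b\ge0$,
\[
|(\log\psi_z)'(u)|\le\theta\,(b(z)+|u|)^B,\qquad \E\,e^{b(z)^{1/B}}\le B,\qquad \E\,e^{g^2/B}\le B .
\]
Its \emph{order} is the least $m\ge1$ for which $\E[\He_m(g)\mid z]$ is not almost surely zero.
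\end{definition}

The parameter $\theta$ measures the strength of the signal. There are two standard algorithms: exhaustive search, and testing each coordinate on its own.

\begin{theorem}\label{thm:upper}
Fix a regular model of order $m$ that does not depend on $d$ or $k$. Advantage $1-o(1)$ can be attained in one pass, with either
\begin{itemize}
\item $O(k\log d)$ samples and $O(dk\log^2 d)$ bits of memory, or
\item $\tilde O(k^m)$ samples and $O(d\log d)$ bits of memory.
\end{itemize}
\end{theorem}

Our second main result says that there is nothing in between.

\begin{theorem}\label{thm:index}
For all $B$ and $m$ there is a constant $C$ such that the following holds for all large $d$. Consider a $(B,\theta)$-regular model of order $m$, with $0<\theta\le1$, $k\ge\log^Cd$ and $k^m/\theta^2\le d^c$. If
\[
N\le\frac{k^m}{\theta^2\log^Cd}\qquad\text{and}\qquad w\le\frac{dk}{\theta^2\log^Cd},
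\]
then every protocol of width $w$ has advantage at most $2d^{-c}$. This holds even if all labels are given to the protocol for free.
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. We describe the ideas here.

It is not enough to use the fact that the final state is short, since an unconstrained algorithm could simply output $S$. It is also too costly to add up the information in all $N$ states. Instead, we run the protocol on pure noise and construct a hidden tuple after the fact.
\begin{itemize}
\item Given $U_t$, a typical column has a posterior that carries about $w/d$ bits of information. We summarize this posterior by a short \emph{tag}, made of samples from it. The tag behaves like a sketch of rate $K$.
\item By opacity, the tag of the next hidden column is at most $M$ times as likely as it is under noise. So rejection sampling finds, among a few noise columns, $k$ columns whose tags look exactly like hidden ones. This gives a distribution over tuples $S$ at each time $t$.
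\item Since rejection sampling looks at few columns, and few columns are nearly independent, the distributions at consecutive times are consistent. We glue them into a single distribution over $S$ and the entire run.
\item The density of the glued distribution telescopes to the true likelihood ratio. It is therefore close to $\Pr_*$. Yet by construction, the output of the protocol has the same law as under noise.
\end{itemize}
For Theorem~\ref{thm:index}, we observe that a hidden column depends on the others only through their sum. Their sketches hold $kK$ bits in total, but only about $K$ of these concern the sum. A fraction $\theta^2/k$ of that information reaches the remaining column, so opacity holds for $K\ll k/\theta^2$. A few sketches may happen to be much more informative than average. We reveal those columns completely, which is harmless when $N\ll k^m/\theta^2$.

\section{Applications}

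Throughout this section $d$ is large, $k\ge\log^Cd$ and $k^m/\theta^2\le d^c$. We state the bounds for algorithms with $p$ passes, $s$ bits of memory and constant advantage.

The bounds also hold for finding a unit vector $\hat\bv$ with $|\langle\hat\bv,\bv\rangle|=\Omega(1)$. To see this, let $\zeta(z)$ be the sign of $\E[\He_m(g)\mid z]$. Averaging $\zeta(z)\He_m(\langle\hat\bv,\bx\rangle)$ over $\theta^{-2}\log d$ additional samples turns such an estimate into a test, by Chebyshev's inequality.

\subsection{Sparse PCA}

Here the alternative is $N(0,I_d+\theta\bv\bv^\top)$ with $0<\theta\le1$. We have $(\log\psi)'(u)=\theta u/(1+\theta)$, so the model is $(8,\theta)$-regular and has order $2$. By Theorem~\ref{thm:index},
\[
ps=\tilde\Omega(dk/\theta^2)\qquad\text{or}\qquad N=\tilde\Omega(k^2/\theta^2).
\]
Both bounds are tight in $\theta$ as well (see Appendix~\ref{app:upper}). In particular, an iterative method with $\tilde O(d)$ memory needs $\tilde\Omega(k/\theta^2)$ passes to improve on diagonal thresholding by more than logarithmic factors. This holds however the method is initialized, and however much it computes between samples.

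\subsection{Phase Retrieval and Single-Index Models}

Let $\bx\sim N(0,I_d)$ and $z=f(\langle\bv,\bx\rangle)+N(0,\sigma^2)$. Here $\sigma>0$ is fixed, and $f$ is a fixed, nonconstant, locally Lipschitz function whose derivative grows at most polynomially. Then
\[
(\log\psi_z)'(u)=(z-f(u))f'(u)/\sigma^2,
\]
so the model is regular with $\theta=1$ and $b(z)=|z|+O(1)$. Its order $m$ is the generative exponent of \cite{DPLB24}. For every such $f$ with $m\geq2$,
\[
ps=\tilde\Omega(dk)\qquad\text{or}\qquad N=\tilde\Omega(k^m),
\]
and both bounds are attained. Noisy sparse phase retrieval is the case $f(u)=u^2$ or $f(u)=|u|$, where $m=2$.

\subsection{Gaussian Mixtures and Robust Mean Estimation}

We use constructions of the type introduced in \cite{DKS17}. Let $\xi$ follow the $q$-point Gauss--Hermite quadrature rule, and let $g=\sqrt{1-\sigma^2}\,\xi+N(0,\sigma^2)$ for a fixed $\sigma\in(0,1)$. The data is then a mixture of $q$ Gaussians with $k$-sparse means and a common covariance, and the components are well separated when $\sigma$ is small. The derivative of $\log\psi$ grows linearly, and the order is $2q$. Distinguishing this mixture from $N(0,I_d)$ therefore requires $ps=\tilde\Omega(dk)$ or $N=\tilde\Omega(k^{2q})$. So a polylogarithmic change in memory can change the sample complexity by an arbitrarily large power of $k$.

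Next, fix $\epsilon\in(0,1/2)$ and $\mu>0$, and take the alternative to be
\[
(1-\epsilon)\,N(\mu\bv,I_d)+\epsilon\,N\!\left(-\tfrac{1-\epsilon}{\epsilon}\mu\bv,\,I_d\right).
\]
This model is regular and has order $2$. It is also an $\epsilon$-contamination of $N(\mu\bv,I_d)$, so a robust estimator with error below $\mu/2$ distinguishes it from $N(0,I_d)$. Hence robust estimation of a $k$-sparse mean, to any constant error, requires $ps=\tilde\Omega(dk)$ or $N=\tilde\Omega(k^2)$. Without contamination, $O(k\log d)$ samples and $\tilde O(d)$ bits suffice.

\section{Discussion and Open Questions}

We have shown that memory lower bounds for a hidden distribution follow from a property of separately compressed coordinates. For smooth sparse index models, the sample sizes usually attributed to limited running time are exactly those forced by being unable to store the data.

Several questions remain. The first is the range of $k$. We expect Theorem~\ref{thm:index} to hold up to $k\approx\sqrt d$, but the entropy argument behind Theorem~\ref{thm:main} loses large polynomial factors.

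The second concerns passes. Our bounds are tight for polylogarithmically many passes. We do not know whether polynomially many passes can compensate for memory at the rate $ps\approx dk$, or what happens if the order of the samples changes between passes.

The third is whether some form of opacity is also necessary for hardness. Noiseless models are a natural test. There the sketches can determine many entries of the last hidden column to high precision, so Theorem~\ref{thm:main} does not give a bound of order $dk$.

\appendix

\section{Proofs}\label{app:proofs}

The standard facts (B1)--(B4) used below are stated in Appendix~\ref{app:facts}. For a distribution $F$ and a function $f$, we write $F(f)$ for the mean of $f$ under $F$. Distances between measures are $\ell_1$ distances.

\subsection{Auxiliary Lemmas}

In Lemmas~\ref{lem:list}--\ref{lem:factor} and the proof of Theorem~\ref{thm:main}, we assume the hypotheses of that theorem and set
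\[
n=d^c,\qquad \eta=n^{-C_0},\qquad r=2\lceil1/\eta\rceil .
\]
Here $C_0$ is a large absolute constant, and $c$ is then taken small in terms of $C_0$. In particular $1/d\le\eta$.

A quantity is \emph{negligible} if it is at most $n^{O(1)}\eta^{\Omega(1)}$, where the implied constants are absolute and do not depend on $C_0$. Two measures are \emph{close} if their distance is negligible. We write $A\simeq B$ if $|A/B-1|$ is negligible outside an event of negligible probability. By (B1), two distributions are close exactly when their densities are related by $\simeq$. We will add at most $n^{O(1)}$ negligible terms at a time, and nest such operations and square roots only a bounded number of times.

Fix an integer $h$. A \emph{list from $F$} is a sequence of i.i.d.\ samples from $F$, whose length is uniform on $\{h,\ldots,2h-1\}$.

\begin{lemma}\label{lem:list}
Let $F$ be a random distribution on a finite set, and let $\zeta$ be a random variable with finitely many values. Given $(F,\zeta)$, let $D$ be a list from $F$, and put $\hat F_D=\E[F\mid D]$. For any functions $f_\zeta$ with values in $[0,1]$,
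\[
\E\,|\hat F_D(f_\zeta)-F(f_\zeta)|\le\sqrt{H(\zeta)/h}+1/\sqrt h .
\]
\end{lemma}
\begin{proof}
Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ from $F$ given $(F,\zeta)$. By the chain rule, $\sum_l I(\xi_{l+1};\zeta\mid\xi_1,\ldots,\xi_l)\le H(\zeta)$. The distributions $\hat F_D$ and $\E[F\mid D,\zeta]$ are the conditional laws of one more sample, without and with $\zeta$. Averaging over the length of $D$ and using Pinsker's inequality, their means of $f_\zeta$ differ by at most $\sqrt{H(\zeta)/h}$ in expectation.

Moreover, $\E[F(f_\zeta)\mid D,\zeta]$ is the best mean-square predictor of $F(f_\zeta)$ from $(D,\zeta)$. Its root-mean-square error is at most that of the empirical mean, which is below $1/\sqrt h$.
\end{proof}

A \emph{tag model} is a joint distribution $\mu(y,x)=\nu(y)F_y(x)$ of a tag $y$, from a finite set, and a column $x\in\Xcal^N$. It defines the sketch $\kappa(y\mid x)=\mu(y\mid x)$, where we take $\kappa(\cdot\mid x)=\nu$ if $x$ has probability zero. The model is \emph{admissible} if this sketch has rate $K$ and the column marginal $\mu_X$ is within $\eta$ of $\un$.

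Given tag models $\mu_1,\ldots,\mu_k$, apply their sketches to the hidden columns, and let $G$ be the law of the outputs $(Y_1,\ldots,Y_k)$. For $i\notin T\subseteq[k]$, define
\begin{gather*}
\Lambda(y_1,\ldots,y_k)=\frac{G(y_1,\ldots,y_k)}{\prod_i\nu_i(y_i)},\qquad
\omega_{i,T}(x\mid y_T)=\min\Big\{n,\ \frac{\Pr(X_i=x\mid Y_T=y_T)}{\un(x)}\Big\},\\
\phi_{i,T}(y\mid y_T)=F_{i,y}\big(\omega_{i,T}(\cdot\mid y_T)\big)\in[0,n].
\end{gather*}
Set $\omega_{i,T}=1$ if $y_T$ has probability zero. We have $\nu_i(y)\phi_{i,T}(y\mid y_T)=\sum_x\mu_{i,X}(x)\,\omega_{i,T}(x\mid y_T)\,\kappa_i(y\mid x)$. Replacing $\mu_{i,X}$ by $\un$ and removing the truncation turns this into $G(Y_i=y\mid y_T)$. Opacity also applies to $Y_T$, since the sketches outside $T$ can be made constant. So for admissible models,
\begin{equation}\label{eq:step}
\E_{G}\sum_y\big|\nu_i(y)\phi_{i,T}(y\mid Y_T)-G(Y_i=y\mid Y_T)\big|\le n\eta+1/d .
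\end{equation}

Now let $\Omega$ be a random variable that determines distributions $\lambda_1,\ldots,\lambda_k$ on a finite set of \emph{items}, each of which carries a tag. Given an ordering of $[k]$, the \emph{selection rule} picks one item for each position, in that order. At position $i$, let $T$ be the set of earlier positions and $y_T$ their tags. The rule picks item $a$ with probability
\[
\lambda_i(a)\,\phi_{i,T}(\mathrm{tag}(a)\mid y_T)\big/\mathcal N_{i,T}(y_T),
\]
where $\mathcal N_{i,T}(y_T)$ is the normalizing constant. If this constant is zero, the rule draws from $\lambda_i$. Otherwise the step can be carried out by rejection sampling: draw from $\lambda_i$ and accept with probability $\phi_{i,T}/n$.

\begin{lemma}\label{lem:select}
Let the tag models be admissible. Make $r$ draws from each $\lambda_i$, independently given $\Omega$, and suppose that the unconditional law of their tags is close to $\prod_i\nu_i^{\otimes r}$. Then for every ordering:
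\begin{enumerate}
\item[(a)] Except with negligible probability, rejection sampling uses at most $r/2$ draws per position. The selected tags $y$, together with the tags of $r/2$ further draws from each $\lambda_i$, have a law close to $G\otimes\prod_i\nu_i^{\otimes r/2}$.
\item[(b)] $\mathcal N_{i,T}(y_T)\simeq1$ for each fixed $T$ and $i\notin T$.
\item[(c)] The probability given $\Omega$ of the selected tuple $(a_i)$ is $\simeq\Lambda(y)\prod_i\lambda_i(a_i)$. Different orderings give close joint laws of $\Omega$ and this tuple.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the first $r/2$ draws at each position for rejection sampling. Acceptance depends only on tags, so for (a) we may assume that the tags are exactly independent with laws $\nu_i$. An accepted tag then has law proportional to $\nu_i\phi_{i,T}$. By \eqref{eq:step}, we can couple the selected tags to a sample from $G$, one position at a time, with negligible failure probability. Also by \eqref{eq:step}, the acceptance probability is at least $1/(2n)$ except with negligible probability. In that case more than $r/2$ draws are needed with probability at most $4n/r$. This proves (a).

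For (b), average $\phi_{i,T}(\cdot\mid y_T)$ over the $r/2$ further draws from $\lambda_i$. This average differs from $\mathcal N_{i,T}(y_T)$ by at most $n\sqrt\eta$ in expectation. By (a) and \eqref{eq:step}, it is also $\simeq1$.

For (c), note that (a), \eqref{eq:step} and (B1) give $\phi_{i,T}(y_i\mid y_T)\simeq G(y_i\mid y_T)/\nu_i(y_i)$ for each fixed $i$ and $T$. Multiply along any ordering, which need not be the one used for the selection, and apply (b). That ordering assigns probability $\simeq\Lambda(y)\prod_i\lambda_i(a_i)$ to the selected tuple. The last claim now follows from (B1).
\end{proof}

The next lemma factors $\Lambda$ over time. It needs a truncation, because $\mu_X$ is only approximately uniform and the likelihood ratio of $k$ full columns can be exponentially large.

Let $L_t$ be the density of $P_t$ with respect to the uniform law. For an interval $I\subseteq[N]$, let $L_I(x_i\mid x_{<i})$ be the conditional density of hidden column $i$ given the earlier hidden columns, all restricted to $I$. This is a product over the rows in $I$. Given distributions $F_1,\ldots,F_k$ on $\Xcal^I$, set $\Pi_0=1$ and
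\begin{align*}
\pi_i(x)&=\frac{1}{\|\Pi_{i-1}\|_1}\sum_{x_{<i}}\Pi_{i-1}(x_{<i})\,L_I(x\mid x_{<i}),\\
\Pi_i(x_{\le i})&=\Pi_{i-1}(x_{<i})\,L_I(x_i\mid x_{<i})\,F_i(x_i)\,\mathbf 1\{\pi_i(x_i)\le\eta^{-1/4}\},
\end{align*}
with $\pi_i=1$ if $\Pi_{i-1}=0$. Define $\alpha_I(F_1,\ldots,F_k)=\|\Pi_k\|_1$. Note that $\alpha_\emptyset=1$, and that $\alpha_{\{t\}}(\delta_{x_1},\ldots,\delta_{x_k})\le L_t(x_1,\ldots,x_k)$.

\begin{lemma}\label{lem:factor}
Suppose that all $k$ tag models equal one admissible model, and that $F_y=\bigotimes_I F^I_y$ for a fixed partition of $[N]$ into at most three intervals. Then under $G$,
\[
\Lambda(y_1,\ldots,y_k)\simeq\prod_I\alpha_I(F^I_{y_1},\ldots,F^I_{y_k}).
\]
\end{lemma}
\begin{proof}
Let $G_i$ be the joint law of the first $i$ hidden columns and their sketches. On the same space define the measure $Q_i=\prod_{l\le i}\nu(y_l)\prod_I\Pi^I_i$. Let $\chi_i(y_{<i},x_i)$ be the product of the truncation indicators over the intervals. Then
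\begin{align*}
G_i&=G_{i-1}\cdot L_{[N]}(x_i\mid x_{<i})\,\un(x_i)\,\kappa(y_i\mid x_i),\\
Q_i&=Q_{i-1}\cdot L_{[N]}(x_i\mid x_{<i})\,\mu_X(x_i)\,\kappa(y_i\mid x_i)\,\chi_i .
\end{align*}
Summing $Q_{i-1}L_{[N]}\chi_i$ over $x_{<i}$ gives $Q_{i-1}(y_{<i})\,\chi_i\prod_I\pi_i^I\le\eta^{-3/4}Q_{i-1}(y_{<i})$. So replacing $\mu_X$ by $\un$ changes $Q_i$ by at most $\eta^{1/4}\|Q_{i-1}\|_1$.

Each $\pi^I_i$ is a probability density. By Markov's inequality, for each $y_{<i}$ the set $\{x_i:\chi_i=0\}$ has uniform measure at most $3\eta^{1/4}$. Opacity therefore gives $G_i(\chi_i=0)\le3n\eta^{1/4}+1/d$. Altogether,
\[
\|Q_i-G_i\|_1\le\|Q_{i-1}-G_{i-1}\|_1+\eta^{1/4}\|Q_{i-1}\|_1+3n\eta^{1/4}+1/d .
\]
By induction $\|Q_i\|_1\le2$, and $Q_k$ is close to $G_k$. Sum over the columns and apply (B1).
\end{proof}

The last lemma is used only for Theorem~\ref{thm:index}. Put $\ell=\log^3d$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $e^{-\Omega(\ell)}$. This permits union bounds over $d^{O(\log d)}$ events. For random variables $\xi,\zeta$, let $\iota(\xi;\zeta)$ be the logarithm of their joint density with respect to the product of their marginals, evaluated at $(\xi,\zeta)$. The pair is \emph{$\rho$-weak} if this density always lies in $[1-\rho,1+\rho]$.

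\begin{lemma}\label{lem:weak}
Suppose that the law of $(\xi,\zeta)=(\xi_t,\zeta_t)_{t\le N}$ is within $e^{-\Omega(\ell)}$ of a product of $\rho$-weak pairs. Let $Y$ be a randomized function of $\xi$, and suppose that $\iota(\xi;Y)\le a(Y)$ w.o.p., for a function $a\ge1$. If $2\le R\le d$ and $R\rho^2\le1/2$, then w.o.p.
\[
\iota(\zeta;Y)\le4R\rho^2a(Y)+4\ell/R .
\]
\end{lemma}
\begin{proof}
By (B1), changing the joint law by $e^{-\Omega(\ell)}$ changes each $\iota$ by $e^{-\Omega(\ell)}$, w.o.p. So we may assume that the pairs are exactly independent and $\rho$-weak, and that $\iota(\xi;Y)\le2a(Y)$ w.o.p. It then suffices to prove the bound with $3\ell/R$ as its last term.

Put $\beta=R\rho^2$ and $\mathsf Tf=\E[f(\xi)\mid\zeta]$. For a single pair, take $f\ge0$ with mean one. Then $\mathsf Tf-1$ has mean zero and absolute value at most $\rho\|f-1\|_1$. Hoeffding's lemma, Pinsker's inequality and Jensen's inequality give, in turn,
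\[
\log\|\mathsf Tf\|_R\le\tfrac\beta2\|f-1\|_1^2\le\beta\,\E[f\log f]\le\log\|f\|_{1/(1-\beta)} .
\]
Since $1/(1-\beta)\le R$, this norm inequality extends to products by Minkowski's inequality. Hence $\|\mathsf Tf\|_R\le\|f\|_1^{1-\beta}\|f\|_\infty^\beta$ for all $f\ge0$.

Let $f_y$ be the density of $\xi$ given $Y=y$, relative to its marginal, set to zero wherever it exceeds $e^{2a(y)}$. Then $\|\mathsf Tf_y\|_R\le e^{2\beta a(y)}$. With $M_y=e^{4\beta a(y)+2\ell/R}$, we get
\[
\E\big[\mathsf Tf_y\,\mathbf 1\{\mathsf Tf_y>M_y\}\big]\le e^{2R\beta a(y)}M_y^{-(R-1)}\le e^{-\ell}.
\]
So the law of $(\zeta,Y)$ is within $e^{-\Omega(\ell)}$ of a measure whose density with respect to the product of the marginals is at most $M_y$. Apply (B1).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By averaging, we may assume that the protocol is deterministic. It suffices to show that its advantage is negligible, since a large $C_0$ then makes it at most $1/n$. We work under $\Pr_0$. The indices $J,J_1,J_2,\ldots$ are uniform in $[d]$ and independent of everything else. We write $|Z|$ for the number of values of a random variable $Z$.

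Set $\epsilon=\eta^3$, $h=\lceil N\log d/\epsilon^2\rceil$, and
\[
\ell_1=10hN\log d,\qquad
\tau_1=\frac{\epsilon^2}{(kr)^2\ell_1},\qquad
\ell_2=\frac{N\ell_1}{\tau_1},\qquad
\tau_2=\frac{\epsilon^2}{kr(\ell_2+kr\ell_1)} .
\]
These numbers and their reciprocals are all $n^{O(C_0)}$. We take $c$ small enough that each of $\ell_1/\tau_2$, $\ell_2+k\ell_1+2k$ and $kr/\epsilon$ is at most $d^{1/4}$.

\subsubsection*{Step 1: Tags}

Let $A_0=U_0$. Once $A_t$ is defined, let $F_j^{\le t}$ be the law of the first $t$ entries of column $j$ given $A_t$. Draw a list $D_j^t$ from $F_j^{\le t}$, using fresh randomness for each $j$. For $t\ge1$, put $\xi_j^t=(D_j^{t-1},X_{tj})$. Among all functions $Z$ of $(A_{t-1},D^{t-1},\bx_t,U_t)$, let $Z_t$ minimize
\begin{equation}\label{eq:Z}
H(\xi^t_J\mid J,U_t,Z)+\tau_2\log|Z|,
\end{equation}
and set $A_t=(U_t,Z_t)$. Carry out the same construction backward in time, starting from $B_N=U_N$ and using independent randomness. This gives variables $B_t$, the laws $F_j^{>t}$ of the last $N-t$ entries of column $j$ given $B_t$, and lists $E_j^t$ from these laws. Put
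\[
V_t=(A_t,D^t,B_t,E^t),\qquad W_t=(V_{t-1},\bx_t,V_t).
\]

We use times $\sigma\in\{0,\frac12,1,\ldots,N\}$. Define
\begin{align*}
\Gamma^t&=(A_t,B_t),& Y_j^t&=(D_j^t,E_j^t),& \mathbf F_j^t&=F_j^{\le t}\otimes F_j^{>t},\\
\Gamma^{t-1/2}&=(A_{t-1},\bx_t,B_t),& Y_j^{t-1/2}&=(D_j^{t-1},X_{tj},E_j^t),& \mathbf F_j^{t-1/2}&=F_j^{\le t-1}\otimes\delta_{X_{tj}}\otimes F_j^{>t}.
\end{align*}
The \emph{tag} of column $j$ at time $\sigma$ is $Y_j^\sigma$. The tags of different columns are independent given $\Gamma^\sigma$. For a tag $y$, let $\emp_y$ be the distribution on columns obtained by taking the product of the empirical distributions of its parts.

By the definition of a protocol, the past and the future are independent given $U_t$. Hence $\mathbf F_j^\sigma=\Law(X_j\mid\Gamma^\sigma)$. Also, $V_t$ is generated from $\Gamma^t$, and $W_t$ from $\Gamma^{t-1/2}$, using only fresh randomness. The tower property thus gives
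\begin{equation}\label{eq:tower}
\E[\mathbf F_j^{t\pm1/2}\mid V_t]=\mathbf F_j^t .
\end{equation}

Let $\bar Y_j^t=(Y_j^{t-1},X_{tj},Y_j^t)$, which has at most $e^{\ell_1}$ possible values. Among all tuples $\Theta=(\Theta_1,\ldots,\Theta_N)$ in which $\Theta_t$ is a function of $W_t$, choose one that minimizes
\begin{equation}\label{eq:Theta}
\sum_tH(\bar Y_J^t\mid\Theta)+\tau_1\sum_t\log|\Theta_t| .
\end{equation}
Comparison with constant functions shows that $\log|Z_t|\le\ell_1/\tau_2$ and $\log|\Theta|\le\ell_2$.

The probability of a path $(V_0,\bx_1,V_1,\ldots,\bx_N,V_N)$ is a product of functions of the individual $W_t$. So is the indicator of $\Theta=\vartheta$. Therefore, \emph{given $\Theta=\vartheta$, the pair $(\bx_t,V_t)$ depends on the earlier part of the path only through $V_{t-1}$.}

For each value $\vartheta$ and time $\sigma$, we define a tag model $\mu^\sigma=(\nu^\sigma,F^\sigma)$ by the following experiment. Draw $\Gamma^\sigma$ from its law given $\Theta=\vartheta$, draw $J$, and draw fresh lists $D,E$ for column $J$. Let $\nu^\sigma$ be the law of the resulting tag. In this experiment put
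\[
\hat F_D^{\le t}=\E[F_J^{\le t}\mid D],\qquad \hat F_E^{>t}=\E[F_J^{>t}\mid E].
\]
Let $F_y^\sigma$ be the product defining $\mathbf F_J^\sigma$, with these distributions in place of its first and last factors. The map $D\mapsto\hat F_D^{\le t}$ depends only on the law of $A_t$ given $\vartheta$, so it is the same at times $t$ and $t+\frac12$. Likewise, $E\mapsto\hat F_E^{>t}$ is the same at times $t-\frac12$ and $t$.

\subsubsection*{Step 2: Properties of the tags}

For an integer $t$ and an adjacent time $\sigma=t\pm\frac12$, let $\mathsf R_j=\Law(Y_j^\sigma\mid V_t)$, computed \emph{without} conditioning on $\Theta$. Let $\Phi$ be the family of all functions $\omega_{i,[k]\setminus\{i\}}(\cdot\mid y_{-i})/n$ that arise when each of the $k$ positions is assigned either $\mu^t$ or $\mu^\sigma$.

We claim that for all $\vartheta$ outside a set of probability $\eta$, the following hold at all times, conditionally on $\Theta=\vartheta$.
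\begin{enumerate}
\item[(P1)] The model $\mu^\sigma$ is admissible. For every $f:\Xcal^N\to[0,1]$, we have $\E_{y\sim\nu^\sigma}|F_y^\sigma(f)-\emp_y(f)|\le\eta$.
\item[(P2)] The law of $(\bar Y^t_{J_l})_{l\le kr}$ is within $\eta$ of the product of its marginals. The law of $Y_J^\sigma$ is within $\eta/(kr)$ of $\nu^\sigma$.
\item[(P3)] For $\sigma=t\pm\frac12$, the joint law of $V_t$ and $(J_l,Y^\sigma_{J_l})_{l\le kr}$ changes by at most $\eta$ if each $Y^\sigma_{J_l}$ is redrawn independently from $\mathsf R_{J_l}$.
\item[(P4)] For $\sigma=t\pm\frac12$, we have $\E\max_{f\in\Phi}\avg_j\big|\E_{y\sim\mathsf R_j}\emp_y(f)-\emp_{Y_j^t}(f)\big|\le\eta$.
\end{enumerate}
We will bound each of these $O(N)$ errors by $O(\epsilon)$ on average over $\vartheta$, and the second error in (P2) by $O(\epsilon/(kr))$. The rate condition in (P1) will fail with probability at most $\epsilon$ more. Markov's inequality and a union bound then give the claim.

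\emph{Proof of (P1).} Fix $f$ and work in the experiment defining $\mu^\sigma$. Replace the first factor of $\mathbf F^\sigma_J$ by its estimate, and then the last factor. Each time apply Lemma~\ref{lem:list}, taking $\zeta$ to be the rest of the column, drawn from the other current factors. Since $H(\zeta)\le N\log d$, this gives $\E|F_Y^\sigma(f)-\mathbf F_J^\sigma(f)|\le4\epsilon$. A variance bound for each list gives $\E|\emp_Y(f)-\mathbf F_J^\sigma(f)|\le h^{-1/2}\le\epsilon$. This proves the second assertion. It also shows that $\mu^\sigma_X$ is within $O(\epsilon)$ of $\E[\mathbf F_J^\sigma\mid\vartheta]$.

Next, draw a conditionally independent copy $\tilde X$ of the data given $\Gamma^\sigma$. Then $\E[\mathbf F_J^\sigma\mid\vartheta]=\Law(\tilde X_J\mid\vartheta)$, and unconditionally the columns of $\tilde X$ are independent and uniform. Apply (B2) with one test function for each $\vartheta$. It shows that this law is within $O(\epsilon)$ of $\un$, on average over $\vartheta$.

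It remains to bound the rate. Given $A_t=a$, the density of the first $t$ rows is at most $1/\Pr(A_t=a)$. By subadditivity of entropy, the relative entropies of the $F_j^{\le t}$ from the uniform law sum to at most $\log(1/\Pr(A_t=a))$. The conditional mean of this quantity given $\vartheta$ is at most
\[
\log|A_t|+\log\frac1{\Pr(\Theta=\vartheta)}\le w+d,
\]
provided that $\Pr(\Theta=\vartheta)\ge\epsilon e^{-\ell_2}$. The other values of $\vartheta$ have total probability at most $\epsilon$. The same bound holds for $B_t$. By concavity of entropy, under $\mu^\sigma$ the entropy of the column given the tag is at least
\[
N\log|\Xcal|-2(w/d+1)-\log d .
\]
Changing the column marginal to $\un$ changes this conditional entropy by at most $3$, by (B3). So the rate is at most $K$.

\emph{Proof of (P2).} If $Z$ is a function of $W_t$, we may append it to $\Theta_t$. Minimality in \eqref{eq:Theta} thus gives $I(\bar Y_J^t;Z\mid\Theta)\le\tau_1\log|Z|$. Take $Z=(\bar Y^t_{j_1},\ldots,\bar Y^t_{j_{l-1}})$, average over the indices, and sum over $l\le kr$. By the chain rule, the mean relative entropy between the joint law in (P2) and the product of its marginals is at most $(kr)^2\ell_1\tau_1=\epsilon^2$. Pinsker's inequality gives the first assertion. For the second, apply (B2) to the tags given $\Gamma^\sigma$, with one test function for each $\vartheta$.

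\emph{Proof of (P3).} By symmetry, take $\sigma=t-\frac12$. Then $Y_j^\sigma=(\xi_j^t,E_j^t)$, and $E_j^t$ is part of $V_t$. Write $\Xi=(A_{t-1},D^{t-1},\bx_t,U_t)$. Minimality in \eqref{eq:Z} gives $I(\xi_J^t;Z\mid J,A_t)\le\tau_2\log|Z|$ for every function $Z$ of $\Xi$.

Now let $Z$ be any function of the path. Since $V_t$ is independent of $\Xi$ given $A_t$, we can generate $V_t$ from $A_t$, and then $Z$ from $(\Xi,V_t)$, using a random seed independent of $\Xi$. For a fixed seed, $Z$ is a function of $\Xi$. Hence
\[
I(\xi_J^t;Z\mid J,V_t)\le H(\xi_J^t\mid J,A_t)-H(\xi_J^t\mid J,A_t,Z,\text{seed})\le\tau_2\log|Z| .
\]
Take $Z=(\Theta,\xi^t_{j_1},\ldots,\xi^t_{j_{l-1}})$, average over the indices, and sum over $l\le kr$. The mean relative entropy between the two laws in (P3) is at most $kr\tau_2(\ell_2+kr\ell_1)=\epsilon^2$. Apply Pinsker's inequality.

\emph{Proof of (P4).} Let $\Phi^*$ be the union of the families $\Phi$ over all $\vartheta$. It is a fixed family with $\log|\Phi^*|\le\ell_2+k\ell_1+2k$. For $\sigma'\in\{\sigma,t\}$, put
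\[
\Delta^{\sigma'}=\max_{f\in\Phi^*}\avg_j\big|\emp_{Y_j^{\sigma'}}(f)-\mathbf F_j^{\sigma'}(f)\big| .
\]
Given $\Gamma^{\sigma'}$, the terms of the average are independent and have mean at most $\epsilon$. So $\E\Delta^{\sigma'}=O(\epsilon)$ by (B2). By \eqref{eq:tower}, the maximum in (P4) is at most $\E[\Delta^\sigma\mid V_t]+\Delta^t$. This proves the claim.

\medskip
From now on, fix a value $\vartheta$ satisfying (P1)--(P4), and let $\mathbb P$ be the law of the path given $\Theta=\vartheta$. Let $q^\sigma$ be the distribution on $[d]^k$ produced by the selection rule when every position has model $\mu^\sigma$, the items are uniform indices $j$, and their tags are $Y_j^\sigma$. By (P2), Lemma~\ref{lem:select} applies to this rule.

\subsubsection*{Step 3: Consistency of consecutive times}

We claim that for $\sigma=t\pm\frac12$,
\begin{equation}\label{eq:consistent}
\text{the laws of $(V_t,S)$ with $S\sim q^\sigma$ and with $S\sim q^t$ are close.}
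\end{equation}
We use hybrid selection rules, numbered $0,\ldots,k$, all with $\Omega=V_t$. In hybrid $i$, each of the first $i$ positions has model $\mu^t$, and its items are uniform indices $j$ with tags $Y_j^t$. Each remaining position has model $\mu^\sigma$. Its items are pairs $(j,y)$, where $j$ is uniform and the tag $y$ is drawn from $\mathsf R_j$. Let $S$ be the tuple of selected indices. By (P3) followed by (P2), Lemma~\ref{lem:select} applies to every hybrid.

Hybrid $k$ is $q^t$. Hybrid $0$ and $q^\sigma$ run the same rejection sampler, which uses at most $kr$ draws except with negligible probability. By (P3), they give close laws of $(V_t,S)$.

It remains to compare hybrids $i-1$ and $i$. By Lemma~\ref{lem:select}(c), we may move position $i$ to the end of the ordering in both. The other items can then be selected identically. Let $y_{-i}$ be their tags, and let $f=\omega_{i,[k]\setminus\{i\}}(\cdot\mid y_{-i})$. This function does not depend on the model at position $i$. The two hybrids pick the last index $j$ with probabilities proportional to
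\[
a_j=\E_{y\sim\mathsf R_j}F_y^\sigma(f)\qquad\text{and}\qquad a'_j=F^t_{Y_j^t}(f),
\]
respectively. By Lemma~\ref{lem:select}(a), a further tag drawn at position $i$ is close to being independent of $y_{-i}$, with law $\nu^\sigma$ in the first hybrid and $\nu^t$ in the second. So by (P1), we may replace $F_y$ by $\emp_y$ in both expressions, at a negligible cost in $\E\avg_j|\cdot|$. Then (P4) shows that $\E\avg_j|a_j-a'_j|$ is negligible. Both normalizing constants are $\simeq1$ by Lemma~\ref{lem:select}(b). Hence the two hybrids give close laws of $(V_t,S)$, and \eqref{eq:consistent} follows.

\subsubsection*{Step 4: Gluing}

Let $\mathbb Q^t$ be the law of $(V_t,S)$ when the path has law $\mathbb P$ and $S\sim q^t$. Define $\mathbb Q^{t-1/2}$ on $(W_t,S)$ in the same way. We build a distribution $\mathbb Q$ on paths and tuples as follows. Draw $(V_0,S)$ from $\mathbb Q^0$. Then, for $t=1,\ldots,N$, draw $(\bx_t,V_t)$ from $\mathbb Q^{t-1/2}(\cdot\mid V_{t-1},S)$, or from $\mathbb P(\cdot\mid V_{t-1})$ if the condition has probability zero.

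By \eqref{eq:consistent}, each step adds a negligible error. So every $\mathbb Q^\sigma$ is close to the corresponding marginal of $\mathbb Q$. By \eqref{eq:consistent} and (B1), we also have $\E_{\mathbb P}[q^{t-1/2}\mid V_{t-1}](S)\simeq q^{t-1}(S)$. The Markov property of $\mathbb P$ now gives, under $\mathbb Q$,
\begin{equation}\label{eq:density}
\frac{\mathbb Q(\text{path},S)}{\mathbb P(\text{path})}\simeq q^0(S)\prod_{t=1}^N\frac{q^{t-1/2}(S)}{q^{t-1}(S)} .
\end{equation}
Write
\[
\alpha_t=\alpha_{[1,t]}\big((\hat F^{\le t}_{D_j^t})_{j\in S}\big),\qquad
\beta_t=\alpha_{[t+1,N]}\big((\hat F^{>t}_{E_j^t})_{j\in S}\big),\qquad
\tilde L_t=\alpha_{\{t\}}\big((\delta_{X_{tj}})_{j\in S}\big).
\]
Lemmas~\ref{lem:select} and~\ref{lem:factor} give
\[
q^t(S)\simeq d^{-k}\alpha_t\beta_t,\qquad q^{t-1/2}(S)\simeq d^{-k}\alpha_{t-1}\tilde L_t\beta_t .
\]
Since $\alpha_0=\beta_N=1$, the product in \eqref{eq:density} telescopes. It is $\simeq d^{-k}\prod_t\tilde L_t$, and $\tilde L_t\le L_t(\bx_{t,S})$. Also, the entries of $S$ are distinct except with negligible probability, because $q^0$ selects them from $kr$ uniform draws. Thus, for a negligible $\delta$ and outside an event of $\mathbb Q$-probability $\delta$, the tuple $S$ has distinct entries and
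\[
\mathbb Q(\text{path},S)\le(1+\delta)\,\mathbb P(\text{path})\,d^{-k}\prod_tL_t(\bx_{t,S}).
\]

The output of the protocol is determined by $V_0$, which has the same law under $\mathbb Q$ and $\mathbb P$. Sum the last inequality over accepting paths and over $S$, and then average over $\vartheta$. The density of $\Pr_*$ with respect to $\Pr_0$ is the average of $\prod_tL_t(\bx_{t,S})$ over the at most $d^k$ tuples with distinct entries. We obtain
\[
{\Pr}_0(\text{accept})\le(1+\delta)\,{\Pr}_*(\text{accept})+\delta+\eta .
\]
The same holds for rejection, so the advantage is negligible. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The law of $(z,g)$ differs from the law in which $g\sim\gamma$ is independent of $z$. So there are an indicator function $\zeta$ and a bounded Lipschitz function $f$ such that the means of $\zeta(z)f(g)$ under the two laws differ by some $\Delta>0$. Store $\zeta(z_t)$ and $\bx_t$, with the entries clipped to $[-d,d]$ and rounded to multiples of $d^{-2}$. For each of the at most $d^k$ candidates $\bv$, compare the average of $\zeta(z_t)f(\langle\bv,\bx_t\rangle)$ with its null mean. Accept if some deviation exceeds $\Delta/2$. By Hoeffding's inequality and a union bound, $O(k\log d/\Delta^2)$ samples suffice.

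For the second algorithm, let $\zeta(z)$ be the sign of $\E[\He_m(g)\mid z]$, and put $\Delta'=\E[\zeta(z)\He_m(g)]>0$. A hidden coordinate equals $g/\sqrt k$ plus an independent $N(0,1-1/k)$ variable. Therefore $\zeta(z)\He_m(x_j)$ has mean $k^{-m/2}\Delta'$ for hidden $j$, while its null mean is zero. Keep one rounded running sum for each $j$, with $x_j$ clipped to $[-\log d,\log d]$. Clipping changes the means by $d^{-\omega(1)}$. By Hoeffding's inequality, $\tilde O(k^m/\Delta'^2)$ samples suffice.

For sparse PCA, take $f(u)=\min\{u^2,1\}$. Then $\Delta=\Omega(\theta)$ and $\Delta'=\theta$, which gives the stated dependence on $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:index}}

We write $\pl$ for a fixed power of $\ell=\log^3d$. Its exponent may change from line to line, but depends only on $B$ and $m$.

By Markov's inequality, w.o.p.\ all labels satisfy $b(z_t)\le\ell^B$ and $\E[e^{g^2/B}\mid z_t]\le e^\ell$. Fix such labels. Then $|g|\le\ell$ in every row w.o.p., and each $\log\psi_{z_t}$ has Lipschitz constant at most $\theta\,\pl$ on $[-4\ell,4\ell]$. The hidden part of a row is $g\bv$ plus a standard Gaussian vector orthogonal to $\bv$. So its projection on any fixed unit vector is at most $2\ell$ in absolute value, w.o.p.

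\subsubsection*{Step 1: A finite alphabet}

Split $\reals$ into $d$ intervals of equal Gaussian measure, and let $\Xcal$ be this set of cells. Let $P_t$ be the law of the cells of the hidden entries in row $t$. From a matrix of cells, generate a real matrix by drawing each entry from $\gamma$ restricted to its cell. Under the null hypothesis this gives exactly the right law.

Under the alternative, a hidden entry exceeds $\sqrt{\log d}-1$ in absolute value with probability $d^{-1/2+o(1)}$. The cells that meet the remaining range have width $O(d^{-1/2})$. On a product of such cells that meets $\{|g|\le\ell\}$, the log-density varies by at most $\pl\sqrt{k/d}$. So the generated matrix is within $Nk\,d^{-1/2+o(1)}\le d^{-1/4}$ of the right law.

For fixed randomness, this conversion acts on each row separately, and so it preserves width. By Theorem~\ref{thm:main}, it now suffices to prove $(K,600,1/d)$-opacity for
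\[
K=2w/d+2\log d=O\big(k\,\theta^{-2}\log^{1-C}d\big).
\]
We view the sketches as acting on the real hidden columns $X_1,\ldots,X_k$, and use $\gamma^N$ in place of $\un$. Passing back to cells can only decrease the sum in Definition~\ref{def:opaque}.

\subsubsection*{Step 2: A few hidden columns look like noise}

We show that for each $\Hcal\subseteq[k]$ with $1\le|\Hcal|\le\ell$,
\begin{equation}\label{eq:few}
\text{the density of $X_\Hcal$ with respect to the standard Gaussian lies in $[\tfrac12,2]$, w.o.p.}
\end{equation}
Put $u_t=|\Hcal|^{-1/2}\sum_{j\in\Hcal}X_{tj}$. The density is $\prod_t(1+e_t(\tau))$ at $\tau=\sqrt{|\Hcal|/k}$, where
\[
e_t(\tau)=\int\mathcal M_\tau(u_t,g)\,(\psi_{z_t}(g)-1)\,\gamma(dg)
\]
and $\mathcal M_\tau$ is Mehler's kernel,
\[
\mathcal M_\tau(u,g)=\frac1{\sqrt{1-\tau^2}}\exp\frac{2\tau ug-\tau^2(u^2+g^2)}{2(1-\tau^2)}=\sum_{j\ge0}\frac{\tau^j}{j!}\He_j(u)\He_j(g).
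\]
For complex $\tau$ with $|\tau|\le\ell^{-2}$, we have $|\mathcal M_\tau(u,g)|\le2e^{(u^2+g^2)/\ell^2}$. Suppose that $|u_t|\le2\ell$. The range $|g|>\ell$ contributes at most $e^{-\ell}\le\theta$ to $|e_t(\tau)|$. On the range $|g|\le\ell$, the kernel is $O(1)$ and $\log\psi_{z_t}$ varies by at most $\theta\,\pl$. This range carries all but $e^{-\ell}$ of both $\gamma$ and $\psi_{z_t}\gamma$, so it contributes at most $\theta\,\pl$.

Thus $e_t$ is analytic and bounded by $\theta\,\pl$ on the disk $|\tau|\le\ell^{-2}$. Since the model has order $m$, it vanishes to order $m$ at zero. Schwarz's lemma gives
\[
\big|e_t\big(\sqrt{|\Hcal|/k}\big)\big|\le\beta:=\theta\,k^{-m/2}\,\pl .
\]
The event $|u_t|\le2\ell$ holds w.o.p.\ under both hypotheses, and $e_t$ has null mean zero. Under the alternative, the mean of $\log(1+e_t)\mathbf 1\{|u_t|\le2\ell\}$ is therefore $O(\beta^2)+e^{-\Omega(\ell)}$ in absolute value. For large $C$ we have $N\beta^2\le\ell^{-2}$, and Hoeffding's inequality gives \eqref{eq:few}.

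\subsubsection*{Step 3: Few sketches are expensive}

Fix sketches $\kappa_1,\ldots,\kappa_k$ of rate $K$, with output laws $\nu_j$ under noise. Define the \emph{cost} of an output $y$ by
\[
c_j(y)=\log\max_x\frac{\kappa_j(y\mid x)}{\nu_j(y)}\ge0 .
\]
We may assume that the mean cost under noise is at most $K'=2K+5$. To arrange this, append to the output the integer $a=\lceil\log_+(\kappa_j(y\mid x)/\nu_j(y))\rceil$. Under noise $\E a\le K+2$, and $H(a)\le\E a+1$. The new cost is at most $a+\log(1/\Pr(a\mid y))$, which has mean at most $K'$. Appending information can only increase the sum in Definition~\ref{def:opaque}.

Let $\tilde c_j=\min\{1,c_j(Y_j)/(kK')\}$ and $r_0=\lceil2\log d\rceil$. Under noise these variables are independent and lie in $[0,1]$, and their means sum to at most $1$. Grouping the monomials by which indices coincide gives $\E(\sum_j\tilde c_j)^{r_0}\le r_0^{r_0}$. Each monomial involves at most $r_0$ columns. So by \eqref{eq:few}, the same moment under the alternative is at most $2r_0^{r_0}+k^{r_0}e^{-\Omega(\ell)}\le3r_0^{r_0}$. By Markov's inequality, $\sum_j\tilde c_j\le6\log d$ except with probability $3d^{-2}$.

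Call $j$ \emph{expensive} if $c_j(Y_j)>kK'$. We have shown that, except with probability $3d^{-2}$,
\begin{equation}\label{eq:cost}
\text{at most $6\log d$ indices are expensive, and the others have total cost at most $6kK'\log d$.}
\end{equation}

\subsubsection*{Step 4: The remaining column}

Fix $i$, and fix a set $\Hcal\not\ni i$ of size at most $6\log d$. Put
\[
T=[k]\setminus(\Hcal\cup\{i\}),\qquad k'=|T|\ge k/2,\qquad \Sigma=\frac1{\sqrt{k'}}\sum_{j\in T}X_j\in\reals^N .
\]
In this step all laws, and all quantities $\iota$, are conditional on $X_\Hcal$. The rows remain independent. The density of the hidden columns depends on $X_T$ only through $\Sigma$. So given $\Sigma$, the columns $X_T$ are standard Gaussian vectors conditioned on their sum, and they are independent of $X_i$.

For $j\in T$, the law of $X_{tj}$ given $\Sigma_t$ is $N(\Sigma_t/\sqrt{k'},1-1/k')$. The law of $X_{ti}$ given $\Sigma_t$ has density proportional to $\psi_{z_t}(u+x/\sqrt k)$ with respect to $\gamma$, where $u=k^{-1/2}\sum_{j\ne i}X_{tj}$. Restrict these conditional laws to $[-2\ell,2\ell]$, and replace them by the restricted Gaussian whenever $|\Sigma_t|$ or $|u|$ exceeds $2\ell$. W.o.p.\ over $X_\Hcal$, this changes the laws of the pairs by $e^{-\Omega(\ell)}$ in total. After the change, the conditional densities with respect to the restricted Gaussian are $1\pm\pl/\sqrt k$ and $1\pm\theta\,\pl/\sqrt k$, respectively. Hence Lemma~\ref{lem:weak} applies
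\[
\text{to $(X_j,\Sigma)$ with }\rho^2=\pl/k,\qquad\text{and to $(\Sigma,X_i)$ with }\rho^2=\theta^2\,\pl/k .
\]

Let $\bar\nu_j$ be the actual law of $Y_j$. By Markov's inequality, $\nu_j(Y_j)\le e^\ell\bar\nu_j(Y_j)$ w.o.p. In that case
\[
\iota(X_j;Y_j)\le\log\frac{\max_x\kappa_j(Y_j\mid x)}{\bar\nu_j(Y_j)}\le c_j(Y_j)+\ell .
\]
Let $R$ be a power of $\ell$, to be chosen below. Lemma~\ref{lem:weak} gives, w.o.p.,
\begin{equation}\label{eq:one}
\iota(\Sigma;Y_j)\le\frac{R\,\pl}{k}\,\big(c_j(Y_j)+\ell\big)+\frac{4\ell}{R}\qquad\text{for all }j\in T .
\end{equation}
The columns in $T$ are not independent given $\Sigma$, but the Brascamp--Lieb inequality (B4) gives
\[
\Pr(Y_T=y\mid\Sigma)\le\prod_{j\in T}\Pr(Y_j=y_j\mid\Sigma)^{1-1/k'}\Big(\max_x\kappa_j(y_j\mid x)\Big)^{1/k'} .
\]
Also, by Markov's inequality, w.o.p.\ the observed value $y$ satisfies $\Pr(Y_T=y)\ge e^{-\ell}\prod_j\bar\nu_j(y_j)$. Combining these two bounds with \eqref{eq:one}, w.o.p.
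\[
\iota(\Sigma;Y_T)\le a(Y_T):=\pl\cdot\Big(\frac Rk\sum_{j\in T}\big(c_j(Y_j)+1\big)+\frac kR\Big).
\]
Since $Y_T$ is independent of $X_i$ given $\Sigma$, we can apply Lemma~\ref{lem:weak} again, this time with exponent $\ell$. W.o.p.,
\[
\iota(X_i;Y_T)\le\frac{\theta^2\,\pl}{k}\,a(Y_T)+4 .
\]
If the total cost on $T$ is at most $6kK'\log d$, the right side is at most $\theta^2\,\pl\,(RK'/k+1/R)+4$. Choose the exponent of $R$ large, and then $C$ larger. This makes the bound at most $5$, and ensures that both uses of Lemma~\ref{lem:weak} meet its condition on the exponent. By \eqref{eq:few}, the density of $X_i$ given $X_\Hcal$ is at most $4$, w.o.p. So its density given $(X_\Hcal,Y_T)$ is at most $4e^5<600$.

\subsubsection*{Step 5: Conclusion}

There are $d^{O(\log d)}$ choices of $\Hcal$, so w.o.p.\ the conclusion of Step 4 holds for all of them at once. Now let $\Hcal$ be the set of expensive indices other than $i$, which is determined by $Y_{-i}$. Let $\mathcal G$ be the event that, for this value of $\Hcal$, the conditional density computed in Step 4 is at most $600$. By \eqref{eq:cost}, $\mathcal G$ fails with probability at most $3d^{-2}+e^{-\Omega(\ell)}\le1/d$.

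Fix a value $y$ of $Y_{-i}$, which also fixes $\Hcal$ and $T$. On $\mathcal G$, the joint law of $(X_i,X_\Hcal,Y_T)$ is at most $600$ times $\gamma^N\otimes\Law(X_\Hcal,Y_T)$. Multiply by $\prod_{j\in\Hcal}\kappa_j(y_j\mid x_j)$ and integrate over $x_\Hcal$. This gives
\[
\Pr(X_i\in dx,\ Y_{-i}=y,\ \mathcal G)\le600\,\gamma^N(dx)\Pr(Y_{-i}=y),
\]
which proves $(K,600,1/d)$-opacity. \qed

\section{Basic Results in Probability and Information Theory}\label{app:facts}

Besides the chain rule and the inequalities of Pinsker and Hoeffding, we use the following facts.

\paragraph{(B1) Distances and densities.} Let $P$ be a distribution and $Q$ a finite measure, with densities $p$ and $q$. If $\|P-Q\|_1\le\delta$, then $P(|q/p-1|>\sqrt\delta)\le\sqrt\delta$, by Markov's inequality. Conversely, if $Q$ is a distribution and $P(|q/p-1|>\delta)\le\delta$, then $\|P-Q\|_1=2\int(p-q)_+\le4\delta$.

\paragraph{(B2) A maximal inequality.} Let $\xi_1,\ldots,\xi_d$ be independent given $\Gamma$. Let $\mathcal F$ be a finite family of functions $f(\Gamma,j,\xi_j)$ with values in $[0,1]$. By Hoeffding's lemma,
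\[
\E\max_{f\in\mathcal F}\Big|\avg_j\Big(f(\Gamma,j,\xi_j)-\E[f(\Gamma,j,\xi_j)\mid\Gamma]\Big)\Big|\le\sqrt{\frac{\log(2|\mathcal F|)}{2d}} .
\]

\paragraph{(B3) Continuity of conditional entropy.} Suppose that two laws of a pair $(\xi,\zeta)$ are within $\delta$, and that $\xi$ takes values in a set of size $M$. Then the two values of $H(\xi\mid\zeta)$ differ by at most $\delta\log M+2$. To see this, couple the two pairs optimally and condition on whether they agree.

\paragraph{(B4) The Brascamp--Lieb inequality.} The geometric form of this inequality \cite{Bal89,Bar98} is as follows. Let $\xi$ be a standard Gaussian vector in a Euclidean space. Let $\Pi_j$ be linear maps with $\Pi_j\Pi_j^\top=I$ and $\sum_ja_j\Pi_j^\top\Pi_j=I$, where $a_j>0$. Then for all measurable $f_j\ge0$,
\[
\E\prod_jf_j(\Pi_j\xi)^{a_j}\le\prod_j\big(\E f_j(\Pi_j\xi)\big)^{a_j}.
\]
We use it on the space $\{\xi\in(\reals^N)^{k'}:\sum_j\xi_j=0\}$, with $a_j=1-1/k'$ and $\Pi_j\xi=\xi_j/\sqrt{1-1/k'}$. For standard Gaussian vectors $X_1,\ldots,X_{k'}$ conditioned on their sum, and bounded $f_j\ge0$, it gives
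\[
\E\prod_jf_j(X_j)\le\prod_j\Big(\E f_j(X_j)^{k'/(k'-1)}\Big)^{1-1/k'}\le\prod_j\big(\E f_j(X_j)\big)^{1-1/k'}\,\|f_j\|_\infty^{1/k'} .
\]

\end{document}
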